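\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbf I}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\newcommand{\al}{\bm\alpha}
\newcommand{\ahat}{\widehat{\bm\alpha}}
\newcommand{\be}{\bm\beta}
\newcommand{\ep}{\bm\varepsilon}
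\newcommand{\Sig}{\mathbf\Sigma}
\newcommand{\Gam}{\mathbf\Gamma}
\newcommand{\Lam}{\mathbf\Lambda}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\xh}{\widehat x}
\newcommand{\bb}{\bar b}
\newcommand{\calL}{\mathcal L}
\newcommand{\calH}{\mathcal H}
\newcommand{\calC}{\mathcal C}

\begin{document}
\begin{center}
{\large\bfseries A Leave-One-Out Proof of the Joint Ridge Limits for\\
High-Dimensional Alpha Tests}\par\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When assets and dates grow proportionally, ridge-regularized alpha statistics at finitely many ridge values are jointly asymptotically Gaussian. Zhao and Zhuang (2026) derive this theorem, under the null and under local alternatives, from a general central limit theorem for functions of a sample covariance matrix. We give a short proof that quotes no result from random matrix theory. The statistic reduces to the minimized loss of an auxiliary ridge regression. Deleting one date then yields a differential equation for the joint characteristic function, which gives normality, the centering and the cross-ridge covariance together. The proof needs only finite fourth moments and uses no truncation, martingale limit theorem or contour integral. It also removes the convergence-rate conditions of the original theorem. A brief additional argument recovers the size guarantee for the Cauchy combination with a better remainder.
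\end{abstract}

\section{Introduction}
A linear factor pricing model is assessed by testing whether the intercepts of all test assets vanish. The test of \citet{GRS} inverts the residual covariance matrix and is unavailable once there are more assets than dates. Ridge regularization removes this obstacle. It was studied for Hotelling's statistic by \citet{Chen} and \citet{ARHT}, and for alpha testing by \citet{CKMS}. Because the best ridge depends on the unknown alternative, \citet{ZZ} combine several ridge values by the Cauchy rule of \citet{LiuXie}. Their main result is the joint Gaussian limit of the standardized statistics.

The proof in \citet{ZZ} is a reduction to Theorems 2.1 and 2.3 and Lemma 2.2 of \citet{LAP}, which contain the probabilistic work. Those results cover analytic spectral functions and extend the method of \citet{PanZhou}. That method truncates the innovations, applies a martingale central limit theorem, analyzes the mean separately and proves tightness on a complex contour. The contour is unnecessary for finitely many ridges, but the other steps remain. In particular, the martingale variance involves products of partial conditional expectations of resolvents, whose limits must be found at every position in the sample.

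Recent papers take other routes in related models. Under elliptical symmetry, \citet{FZW} condition on everything except the signs of the observations and use a limit theorem for Rademacher quadratic forms. \citet{LPZ} express the unregularized Hotelling statistic through the distance from the constant vector to the row space of the data. They treat skewed entries, under weak moment conditions, by truncation and row-by-row comparison with a symmetric law. Here the innovations may be skewed, and the ridge prevents a reduction to independent rows, so neither argument applies directly. \citet{Louart} combines leave-one-out expansions with normal approximation for linear functionals of regularized estimators, assuming a Poincar\'e inequality.

We prove the joint limits from first principles. The reduction to a regression loss is a ridge version, with factors, of the identities used by \citet{PanZhou} and \citet{LPZ}. The simplification comes from one observation: both the loss and its change when a date is deleted are explicit in the same leave-one-out prediction errors. The derivative of the characteristic function can therefore be computed by integrating out one date at a time. No two dates are ever deleted together, and every conditional expectation is given all the other dates.

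The tools are standard. The characteristic-function form of the method of \citet{Stein} is due to \citet{Tikhomirov}; see \citet{LP} for its use with random matrices. Deletion formulas for regression go back at least to \citet{Allen}, and \citet{ElKaroui} combines them with the Efron--Stein inequality in high dimensions. Our first-order resolvent calculation is the usual one \citep{SB,HLNV}. The results of Section~\ref{sec:theory} are those of \citet{ZZ}, except that the joint limits have weaker hypotheses and the size remainder is sharper.

Section~\ref{sec:method} introduces the statistics and the auxiliary regression, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} comments on their scope. Appendices~\ref{app:prelim} and~\ref{app:joint} prove the joint limits. Appendix~\ref{app:size} treats the combined test.

\medskip\noindent\textit{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the spectral norm, $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$, and $\bm e_1,\bm e_2,\ldots$ for coordinate vectors. A prime is a derivative in the ridge, and $\Phi$ is the standard normal distribution function. A constant $C$ may depend on the ridges and on the bounds in the assumptions. It never depends on $N$, $T$, the date $t$ or a choice of unit vectors.

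\section{From the alpha statistic to a regression loss}\label{sec:method}
\subsection{The model and the factor projection}
There are $N$ assets, $T$ dates and a fixed number $p$ of factors. Returns satisfy
\[
 \bm y_t=\al+\mathbf B\bm f_t+\ep_t,\qquad \ep_t=\Sig^{1/2}\bm u_t,\qquad t=1,\ldots,T,
\]
and the null hypothesis is $H_0:\al=\bm0$. The design $\bX$ has rows $(1,\bm f_t\tp)$. It is independent of the innovations, and we condition on it throughout. Let $\ahat$ be the least-squares intercept, $\bS$ the residual covariance with divisor $T$, and $\bE=(\ep_1,\ldots,\ep_T)$.

Put $\bm v=\bX(\bX\tp\bX)^{-1}\bm e_1$, so that $\ahat=\al+\bE\bm v$. The factor-mean correction is $d_T=T\|\bm v\|^2=\bm e_1\tp(\bX\tp\bX/T)^{-1}\bm e_1$. Let the columns of $\bP\in\mathbb R^{T\times(p+1)}$ be an orthonormal basis of the column space of $\bX$, beginning with $\bm v/\|\bm v\|$. With $\bV=T^{-1/2}\bE\bP$,
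\begin{equation}\label{eq:ols}
 \ahat=\al+\sqrt{d_T}\,\bV\bm e_1,\qquad \bS=T^{-1}\bE\bE\tp-\bV\bV\tp.
\end{equation}

\subsection{Sampling and signal conditions}
\begin{assumption}[Sampling and design]\label{ass:base}
The $u_{it}$ are i.i.d.\ with mean zero, variance one and a finite fourth moment. The ratio $c_T=N/T$ tends to $c\in(0,\infty)$. The matrix $\Sig\succeq0$ has $\|\Sig\|_\op\le C$, and its empirical spectral distribution $H_N$ converges weakly to a law $H$ that is not concentrated at zero. The rows of $\bX$ are uniformly bounded, and $\bX\tp\bX/T$ has a positive definite limit.
\end{assumption}
It follows that $d_T\to d\in(0,\infty)$. The diagonal entries of $\bP\bP\tp=\bX(\bX\tp\bX)^{-1}\bX\tp$ are at most $C/T$, so the entries of $\sqrt T\,\bP$ are bounded.

\begin{assumption}[Local signal]\label{ass:alt}
The vector $\al=\al_T$ is independent of the innovations. For each $s>0$, there is a finite constant $m(s)$ such that
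$\sqrt T\,\al\tp(\Sig+s\I)^{-1}\al\pto m(s)$.
\end{assumption}
The null is the case $\al=\bm0$, $m=0$. The hypotheses of \citet{ZZ} imply both assumptions, with $m$ equal to their $m_\Omega$. They also require $\sqrt T(c_T-c)\to0$, convergence of $H_N$ at rate $o(N^{-1/2})$ in Wasserstein distance, and a particular random model for $\al$. The joint limits below need none of these.

\subsection{The ridge statistics and their combination}
For $\lambda>0$, set $\bQ=(\bS+\lambda\I)^{-1}$ and
\begin{gather*}
 W_T(\lambda)=\frac{\ahat\tp\bQ\ahat}{d_T},\qquad
 \widehat b_T(\lambda)=1-c_T+\frac\lambda T\tr\bQ,\qquad
 \widehat\xi_T=\frac1{\widehat b_T}-1,\\
 \widehat\Delta_T=2(\widehat\xi_T+\lambda\widehat\xi_T')(1+\widehat\xi_T)^2,\qquad
 Z_T(\lambda)=\frac{\sqrt T\{W_T(\lambda)-\widehat\xi_T(\lambda)\}}{\widehat\Delta_T(\lambda)^{1/2}}.
\end{gather*}
Fix a grid $\calL=\{\lambda_1,\ldots,\lambda_J\}$ of distinct positive ridges and positive weights $w_j$ summing to one. Write $\bm Z_T=(Z_T(\lambda_j))_{j\le J}$. Its value when a variance estimate vanishes is immaterial, since that event will have probability tending to zero. With $\psi(z)=\tan[\pi\{\Phi(z)-1/2\}]$, the combined statistic and its $p$-value are
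\[
 C_T=\sum_{j=1}^Jw_j\psi\{Z_T(\lambda_j)\},\qquad p_{C,T}=\frac12-\frac1\pi\arctan C_T.
\]
The population counterpart of $\widehat b_T(\lambda)$ is the root $b_\lambda\in(0,1)$ of
\begin{equation}\label{eq:fixed}
 b+c\int\frac{b\tau}{\lambda+b\tau}\,dH(\tau)=1.
\end{equation}
The left side has derivative at least one in $b\in[0,1]$. Hence the root is unique, and it is smooth in $\lambda$ by the implicit function theorem. Put $\xi_\lambda=1/b_\lambda-1$.

\subsection{An auxiliary ridge regression}\label{sec:aux}
Call a deterministic $\bm x\in\mathbb R^T$ a \emph{response} if $\|\bm x\|^2=T$ and $\max_t|x_t|\le C$. Examples are $\bm1$ and $\sqrt T\,\bP\bm e$ for any unit vector $\bm e$. Regress a response on the errors:
\begin{equation}\label{eq:loss}
 L=\min_{\bm z\in\mathbb R^N}\Big\{\frac1T\sum_{t=1}^T(x_t-\ep_t\tp\bm z)^2+\lambda\|\bm z\|^2\Big\}.
\end{equation}
Define
\[
 \bR=(\lambda\I+T^{-1}\bE\bE\tp)^{-1},\qquad
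 \bG=\I-T^{-1}\bE\tp\bR\bE=\lambda(\lambda\I+T^{-1}\bE\tp\bE)^{-1}.
\]
The minimizer, residual vector and minimum in \eqref{eq:loss} are
\[
 \be=T^{-1}\bR\bE\bm x,\qquad \bm r=\bm x-\bE\tp\be=\bG\bm x,\qquad L=T^{-1}\bm x\tp\bm r.
\]
Without factors and under $H_0$, the choice $\bm x=\bm1$ gives $1+W_T=1/L$ exactly. Equation~\eqref{eq:exact} extends this identity to the general model. The main task is therefore a central limit theorem for $L$.

\section{Joint limits and size of the combined test}\label{sec:theory}
\subsection{The covariance kernel and the null limit}
For positive ridges, define
\[
 \sigma_{\lambda\mu}=\frac{\mu\xi_\mu-\lambda\xi_\lambda}{\mu-\lambda}\quad(\mu\ne\lambda),\qquad
 \sigma_{\lambda\lambda}=\xi_\lambda+\lambda\xi_\lambda',\qquad
 K(\lambda,\mu)=\frac{2\sigma_{\lambda\mu}}{b_\lambda b_\mu}.
\]
Let $\Delta_\lambda=K(\lambda,\lambda)$, and let $\Gam$ have entries $\Gamma_{ij}=K(\lambda_i,\lambda_j)/(\Delta_{\lambda_i}\Delta_{\lambda_j})^{1/2}$.

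\begin{theorem}[Null limit]\label{thm:null}
If Assumption~\ref{ass:base} and $H_0$ hold, then $\bm Z_T\dto\mathcal N_J(\bm0,\Gam)$. The matrix $\Gam$ is positive definite, and its off-diagonal entries lie in $(0,1)$.
\end{theorem}

\subsection{The limit under local alternatives}
Let $\calH(\lambda)=m(\lambda/b_\lambda)/(db_\lambda)$, and let $\bm\delta$ have coordinates $\delta_j=\calH(\lambda_j)/\Delta_{\lambda_j}^{1/2}$.

\begin{theorem}[Local-alternative limit]\label{thm:alt}
If Assumptions~\ref{ass:base} and~\ref{ass:alt} hold, then $\bm Z_T\dto\mathcal N_J(\bm\delta,\Gam)$.
\end{theorem}

The grid may also be scaled by $\widehat s_T=(\tr\bS+\|\ahat\|^2)/N$. Write $\bar\tau=\int\tau\,dH(\tau)$.
\begin{corollary}[Estimated scale]\label{cor:scale}
Suppose in addition that $\sqrt T(N^{-1}\tr\Sig-\bar\tau)\to0$. If $\lambda_j=a_j\bar\tau$, both theorems hold with $Z_T(a_j\widehat s_T)$ in place of $Z_T(\lambda_j)$.
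\end{corollary}
The extra condition follows from the Wasserstein rate assumed by \citet{ZZ}.

\subsection{The Cauchy statistic and its size}
Let $\calC(\bm\delta)=\sum_jw_j\psi(Y_j+\delta_j)$, where $\bm Y\sim\mathcal N_J(\bm0,\Gam)$.
\begin{corollary}[Combined statistic]\label{cor:C}
Under Assumptions~\ref{ass:base} and~\ref{ass:alt}, $C_T\dto\calC(\bm\delta)$, and this limit has no atoms. Hence $\PP(p_{C,T}\le\eta)\to\PP\{\calC(\bm\delta)>\cot(\pi\eta)\}$ for each $\eta\in(0,1)$.
\end{corollary}

\begin{theorem}[Size at small levels]\label{thm:size}
Let Assumption~\ref{ass:base} and $H_0$ hold. If $J\ge2$, put $\rho_*=\max_{i\ne j}\Gamma_{ij}$ and fix $0<\kappa<(1-\rho_*)/(2+\rho_*)$. Then
\[
 \lim_{T\to\infty}\frac{\PP(p_{C,T}\le\eta)}{\eta}=1+O(\eta^\kappa)\qquad(\eta\downarrow0).
\]
If $J=1$, the limit equals one for every $\eta\in(0,1)$.
\end{theorem}
The remainder in \citet{ZZ} has $\kappa=(1-\rho_*)/4$ and an additional factor $(1+|\log\eta|)^2$.

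\section{Conclusion}\label{sec:conclusion}
The joint ridge limits follow from deletion formulas, a variance inequality and one Taylor expansion. The proof also interprets the kernel: $\sigma_{\lambda\mu}$ is the limiting covariance between the out-of-sample predictions of two auxiliary ridge regressions. The test itself is unchanged, and its finite-sample behavior is documented by \citet{ZZ}. We do not reprove the broader theorem of \citet{LAP} for analytic spectral functions and matrix-valued contrasts.

\appendix
\section{Preliminaries on the auxiliary regression}\label{app:prelim}
Assumption~\ref{ass:base} is in force, and $\bm x$ is any response. Quantities are evaluated at the ridge $\lambda$ unless another ridge is displayed, as in $\be(\mu)$. The case $\mu=\lambda$ is always allowed.

\subsection{Deletion identities and moment formulas}
Let $\bR_{-t}$, $\be_{-t}$ and $L_{-t}$ be computed with the $t$th summand removed from \eqref{eq:loss}, keeping the divisor $T$. They are independent of $\bm u_t$. Both resolvents have norm at most $1/\lambda$, and comparison with $\bm z=\bm0$ gives $\|\be\|^2,\|\be_{-t}\|^2\le1/\lambda$. Put
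\[
 \xh_t=\ep_t\tp\be_{-t},\qquad h_t=\frac{\ep_t\tp\bR_{-t}\ep_t}T,\qquad
 g_t=\frac1{1+h_t},\qquad \bb=\frac1{1+\E h_t}.
\]
Here $\xh_t$ is the leave-one-out prediction, $g_t,\bb\in(0,1]$, and $\bb$ does not depend on $t$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
 \bR_{-t}-\bR=\frac{g_t}T\bR_{-t}\ep_t\ep_t\tp\bR_{-t},\qquad
 \bR\ep_t=g_t\bR_{-t}\ep_t,\qquad G_{tt}=g_t.
\end{equation}
The objective in \eqref{eq:loss} equals $L_{-t}+(\bm z-\be_{-t})\tp\bR_{-t}^{-1}(\bm z-\be_{-t})+(x_t-\ep_t\tp\bm z)^2/T$. Minimizing this expression gives
\begin{equation}\label{eq:loo}
 \be-\be_{-t}=\frac{r_t}T\bR_{-t}\ep_t,\qquad r_t=g_t(x_t-\xh_t),\qquad
 L-L_{-t}=\frac{g_t}T(x_t-\xh_t)^2.
\end{equation}

Let $\E_t$ and $\Var_t$ integrate over $\bm u_t$ alone. If $\bm a$ and a symmetric $\bA$ depend only on the other dates, expansion in coordinates shows that
\begin{gather}
 \E_t(\bm a\tp\bm u_t)^4\le C\|\bm a\|^4,\qquad
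 \Var_t(\bm u_t\tp\bA\bm u_t)\le C\tr\bA^2,\label{eq:mom}\\
 \E_t\{(\bm u_t\tp\bA\bm u_t)(\bm a\tp\bm u_t)\}=(\E u_{11}^3)\sum_iA_{ii}a_i.\label{eq:third}
\end{gather}
In particular, $\xh_t$ and $r_t$ are bounded in $L^4$. Note also that $\E_t\xh_t=0$.

We use two general facts. The first is the Efron--Stein inequality \citep[Theorem 3.1]{BLM}. If $f$ is a square-integrable function of independent $\bm u_1,\ldots,\bm u_T$ and each $f_{-t}$ is a function of the variables other than $\bm u_t$, then
\begin{equation}\label{eq:ES}
 \Var f\le\sum_t\E(f-f_{-t})^2.
\end{equation}
The second concerns differentiable concave functions on $(0,\infty)$. If they converge pointwise to a differentiable limit, so do their derivatives, because each derivative lies between a right and a left difference quotient. The same holds for convergence in probability.

\subsection{Variance bounds}
\begin{lemma}[Stability]\label{lem:stable}
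Let $\bm a,\tilde{\bm a}$ and $\bA$ be deterministic, with $\|\bm a\|,\|\tilde{\bm a}\|,\|\bA\|_\op\le1$. Let $f$ be one of
\[
 \bm a\tp\bR\tilde{\bm a},\qquad \bm a\tp\be,\qquad L,\qquad \be\tp\bA\be(\mu),
\]
and let $f_{-t}$ be its version without date $t$. Then $\|f-f_{-t}\|_{L^2}\le C/T$ and $\Var f+\Var f_{-t}\le C/T$.
\end{lemma}
\begin{proof}
By \eqref{eq:ES}, the first bound implies the second. In the first three cases, \eqref{eq:SM}--\eqref{eq:mom} bound $T|f-f_{-t}|$ by a product of two variables that are bounded in $L^4$. This remains true if $\bm a$ is a bounded function of the other dates.

In the fourth case, expand $f-f_{-t}$ in the increments $\be-\be_{-t}$ and $\be(\mu)-\be_{-t}(\mu)$. The two linear terms are covered by the preceding remark. The bilinear term also has $L^2$ norm at most $C/T$, because at either ridge
\[
 \|\be-\be_{-t}\|^2\le\frac{r_t^2h_t}{\lambda T}\le\frac{(x_t-\xh_t)^2}{\lambda T}.\qedhere
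\]
\end{proof}

\begin{lemma}[Diagonal entries]\label{lem:diag}
With $h_t^\circ=h_t-\E h_t$,
\[
 \|h_t^\circ\|_{L^2}+\|g_t-\bb\|_{L^2}\le CT^{-1/2},\quad
 \|g_t-\bb\|_{L^4}\le CT^{-1/4},\quad
 \Big\|\sum_tx_t^2(g_t-\bb)\Big\|_{L^2}\le C.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mom}, $\Var_th_t\le C/T$. Each diagonal entry of $\Sig\bR_{-t}$ has standard deviation at most $CT^{-1/2}$ by Lemma~\ref{lem:stable}, and hence so does $\E_th_t=T^{-1}\tr(\Sig\bR_{-t})$. This bounds $h_t^\circ$. Next,
\begin{equation}\label{eq:g}
 g_t-\bb=-\bb g_th_t^\circ=-\bb^2h_t^\circ-\bb h_t^\circ(g_t-\bb).
\end{equation}
The first equality gives the $L^2$ bound, and $|g_t-\bb|\le1$ then gives the $L^4$ bound. The second gives $|\E g_t-\bb|\le C/T$.

It remains to bound the variance of the weighted sum. Put $q_t=\ep_t\tp\bR_{-t}^2\ep_t/T$, so that $\tr\bR=\tr\bR_{-t}-g_tq_t$. Apply \eqref{eq:ES} to $f=\tr\bR$ and $f_{-t}=\tr\bR_{-t}-\bb\,\E_tq_t$. The difference
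\[
 f_{-t}-f=g_t(q_t-\E_tq_t)+(g_t-\bb)\E_tq_t
\]
has $L^2$ norm at most $CT^{-1/2}$. Thus $\sum_tg_t=\tr\bG=T-N+\lambda\tr\bR$ has bounded variance. The $g_t$ are exchangeable, so this variance is $T\Var g_1+T(T-1)\Cov(g_1,g_2)$. It follows that $|\Cov(g_1,g_2)|\le C/T^2$, and therefore $\Var(\sum_tx_t^2g_t)\le C$.
\end{proof}

\subsection{First-order limits}
\begin{lemma}[Deterministic approximations]\label{lem:first}
Uniformly in $t$ and in deterministic unit vectors $\bm a$,
\begin{gather}
 \|\bm a\tp\be\|_{L^2}+\|\bm a\tp\be_{-t}\|_{L^2}+\|L-\bb\|_{L^2}\le CT^{-1/2},\label{eq:small}\\
 \bb\to b_\lambda,\qquad
 \|\bm a\tp\bR\bm a-\bm a\tp(\lambda\I+b_\lambda\Sig)^{-1}\bm a\|_{L^2}\to0,\label{eq:equiv}\\
 \|\be_{-t}\tp\Sig\be_{-t}(\mu)-\sigma_{\lambda\mu}\|_{L^2}\to0.\label{eq:overlap}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stable}, only the means need to be found. Each calculation replaces $g_t$ by $\bb$ next to a factor bounded in $L^2$. By Lemma~\ref{lem:diag}, this changes an expectation by $O(T^{-1/2})$.

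\emph{Proof of \eqref{eq:small}.} We have $\bm a\tp\be=T^{-1}\sum_tx_tg_t\bm a\tp\bR_{-t}\ep_t$ and $L=T^{-1}\sum_tx_tg_t(x_t-\xh_t)$. After the replacement, their means are $0$ and $\bb$.

\emph{Proof of \eqref{eq:equiv}.} For $\mathbf D=(\lambda\I+\bb\Sig)^{-1}$, the resolvent identity and \eqref{eq:SM} give
\[
 \bR-\mathbf D=\frac1T\sum_t\big(\bb\,\bR\Sig\mathbf D-g_t\bR_{-t}\ep_t\ep_t\tp\mathbf D\big).
\]
Evaluate both sides between two unit vectors and make the replacement. The $t$th summand then has the same mean as the corresponding form in $\bb(\bR-\bR_{-t})\Sig\mathbf D$, which is $O(1/T)$. So $\E\bR$ and $\E\bR_{-t}$ are within $CT^{-1/2}$ of $\mathbf D$ in spectral norm. Substitution in $1/\bb=1+T^{-1}\tr(\Sig\,\E\bR_{-t})$ yields
\[
 \bb+c_T\int\frac{\bb\tau}{\lambda+\bb\tau}\,dH_N(\tau)=1+O(T^{-1/2}).
\]
Every limit point of $\bb$ solves \eqref{eq:fixed}. Hence $\bb\to b_\lambda$ and $\|\mathbf D-(\lambda\I+b_\lambda\Sig)^{-1}\|_\op\to0$.

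\emph{Proof of \eqref{eq:overlap}.} We compute $T^{-1}\E\,\bm r\tp\bm r(\mu)$ in two ways. The replacement in \eqref{eq:loo} gives
\[
 \E\,r_tr_t(\mu)=\bb\,\bb(\mu)\{x_t^2+\E\,\be_{-t}\tp\Sig\be_{-t}(\mu)\}+O(T^{-1/2}).
\]
By Lemma~\ref{lem:stable}, the average over $t$ is $b_\lambda b_\mu\{1+\E\,\be\tp\Sig\be(\mu)\}+o(1)$.

On the other hand, $(\mu-\lambda)\bG\bG(\mu)=\mu\bG-\lambda\bG(\mu)$ and $\bG^2=\bG-\lambda\bG'$. With $\ell_T(\lambda)=\E L$, the same average therefore equals
\[
 \frac{\mu\ell_T(\lambda)-\lambda\ell_T(\mu)}{\mu-\lambda}\quad(\mu\ne\lambda),\qquad
 \ell_T(\lambda)-\lambda\ell_T'(\lambda)\quad(\mu=\lambda).
\]
By \eqref{eq:loss}, $\ell_T$ is concave. It converges pointwise to $b_\lambda$, so $\ell_T'(\lambda)\to b_\lambda'$. Since $1/b_\lambda=1+\xi_\lambda$, the limit is $b_\lambda b_\mu(1+\sigma_{\lambda\mu})$ in both cases. Comparison gives $\E\,\be\tp\Sig\be(\mu)\to\sigma_{\lambda\mu}$.
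\end{proof}

\subsection{The contribution of skewness}
Both conditional expectations in the next lemma vanish for symmetric innovations.
\begin{lemma}[Odd terms]\label{lem:odd}
$\E|\E_t(g_t\xh_t)|\le CT^{-3/4}$ and $\E|\E_t\{\xh_t\,\xh_t(\mu)^2\}|\le CT^{-1/2}$.
\end{lemma}
\begin{proof}
The variables $\sqrt T\,h_t$ and $\xh_t(\mu)^2$ have the form $\bm u_t\tp\bA\bm u_t$, with
\[
 \bA=T^{-1/2}\Sig^{1/2}\bR_{-t}\Sig^{1/2}\quad\text{and}\quad
 \bA=\Sig^{1/2}\be_{-t}(\mu)\be_{-t}(\mu)\tp\Sig^{1/2},
\]
respectively. Let $\bm\omega=(A_{ii})_{i\le N}$. In both cases $\|\bm\omega\|\le C$, and we claim that $\sum_i\Var\omega_i\le C/T$.

In the first case, Lemma~\ref{lem:stable} gives $\Var\omega_i\le C/T^2$. In the second, for $\bm s\in\{-1,1\}^N$, the sum $\bm s\tp\bm\omega$ is the quadratic form in $\be_{-t}(\mu)$ with matrix $\Sig^{1/2}\diag(\bm s)\Sig^{1/2}$. Its variance is at most $C/T$ by Lemma~\ref{lem:stable}. The average of these variances over $\bm s$ is $\sum_i\Var\omega_i$, which proves the claim.

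Now \eqref{eq:third} and \eqref{eq:small} give
\[
 \E\big|\E_t\{(\bm u_t\tp\bA\bm u_t)\xh_t\}\big|
 \le C\,\E\big|(\E\bm\omega)\tp\Sig^{1/2}\be_{-t}\big|+C\,\E\|\bm\omega-\E\bm\omega\|\le CT^{-1/2}.
\]
This proves the second assertion and shows that $\E|\E_t(h_t\xh_t)|\le C/T$. Finally, \eqref{eq:g} and $\E_t\xh_t=0$ give
\[
 \E|\E_t(g_t\xh_t)|\le\frac CT+\|h_t^\circ\|_{L^2}\|g_t-\bb\|_{L^4}\|\xh_t\|_{L^4}\le CT^{-3/4}.\qedhere
\]
\end{proof}

\subsection{Positivity of the kernel}
The geometric series and the Vandermonde argument below follow \citet[Appendix A.3]{ZZ}.
\begin{lemma}[Nondegeneracy]\label{lem:kernel}
The matrix $(\sigma_{\lambda\mu})_{\lambda,\mu\in\calL}$ is positive definite and has positive entries.
\end{lemma}
\begin{proof}
Put $y_\lambda=\lambda/b_\lambda$, $\zeta_\lambda(\tau)=\tau/(y_\lambda+\tau)$ and $\gamma_{\lambda\mu}=c\int\zeta_\lambda\zeta_\mu\,dH$. Equation~\eqref{eq:fixed} says that $c\int\zeta_\lambda\,dH=1-b_\lambda$. Hence $0<\gamma_{\lambda\mu}<1$ and $\lambda=y_\lambda-cy_\lambda\int\zeta_\lambda\,dH$. Subtracting the last identity at two ridges gives $\mu-\lambda=(y_\mu-y_\lambda)(1-\gamma_{\lambda\mu})$. Since $\lambda\xi_\lambda=y_\lambda-\lambda$,
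\[
 \sigma_{\lambda\mu}=\frac{\gamma_{\lambda\mu}}{1-\gamma_{\lambda\mu}}=\sum_{n\ge1}\gamma_{\lambda\mu}^n>0,
\]
where the diagonal case follows by continuity. For independent $\tau_i\sim H$, Jensen's inequality gives
\[
 \sum_{\lambda,\mu}\theta_\lambda\theta_\mu\gamma_{\lambda\mu}^n
 =c^n\,\E\Big\{\sum_\lambda\theta_\lambda\prod_{i=1}^n\zeta_\lambda(\tau_i)\Big\}^2
 \ge c^n\Big\{\sum_\lambda\theta_\lambda\Big(\int\zeta_\lambda\,dH\Big)^n\Big\}^2.
\]
The $y_\lambda$ are distinct, so the numbers $\int\zeta_\lambda\,dH$ are distinct and positive. For $\bm\theta\ne\bm0$, the Vandermonde determinant shows that the right side is positive for some $n\le J$.
\end{proof}

\section{Proofs of the joint limits}\label{app:joint}
\subsection{Gaussian fluctuations of the loss}
\begin{proposition}\label{prop:clt}
For any response, let $U(\lambda)=\sqrt T\{L(\lambda)-\bb(\lambda)\}$. Then $(U(\lambda))_{\lambda\in\calL}\dto\mathcal N_J(\bm0,\mathbf\Xi)$, where $\Xi_{\lambda\mu}=2b_\lambda b_\mu\sigma_{\lambda\mu}$.
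\end{proposition}
\begin{proof}
Let $F=\sum_{\mu\in\calL}\theta_\mu U(\mu)$ and $\varphi_T(\bm\theta)=\E e^{\ii F}$. All errors below are uniform in $t$ and in bounded $\bm\theta$. Fix $\lambda\in\calL$. By \eqref{eq:loo},
\[
 U(\lambda)=\frac1{\sqrt T}\sum_tx_t^2(g_t-\bb)-\frac1{\sqrt T}\sum_tx_tg_t\xh_t.
\]
The first term tends to zero in $L^2$ by Lemma~\ref{lem:diag}. Thus
\begin{equation}\label{eq:deriv}
 \frac{\partial\varphi_T}{\partial\theta_\lambda}=-\frac{\ii}{\sqrt T}\sum_tx_t\,\E(g_t\xh_te^{\ii F})+o(1).
\end{equation}
Define $F_{-t}$ by replacing each $L(\mu)$ in $F$ by $L_{-t}(\mu)$. It is independent of $\bm u_t$, and \eqref{eq:loo} gives
\[
 D_t:=F-F_{-t}=\frac1{\sqrt T}\sum_\mu\theta_\mu g_t(\mu)\{x_t-\xh_t(\mu)\}^2,\qquad \|D_t\|_{L^2}\le CT^{-1/2}.
\]
For real $D$, we have $|e^{\ii D}-1-\ii D|\le\min(2|D|,D^2/2)\le|D|^{3/2}$. Also, $\E(|\xh_t||D_t|^{3/2})\le\|\xh_t\|_{L^4}\|D_t\|_{L^2}^{3/2}$. Therefore
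\[
 \E(g_t\xh_te^{\ii F})=\E(g_t\xh_te^{\ii F_{-t}})+\ii\,\E(g_t\xh_tD_te^{\ii F_{-t}})+O(T^{-3/4}).
\]
The first expectation on the right is $O(T^{-3/4})$ by Lemma~\ref{lem:odd}. In the second, replace $g_tg_t(\mu)$ by $\bb\,\bb(\mu)$. The $L^4$ bound of Lemma~\ref{lem:diag} and H\"older's inequality show that this costs $O(T^{-3/4})$. What remains to be integrated over $\bm u_t$ is
\[
 \E_t\big[\xh_t\{x_t-\xh_t(\mu)\}^2\big]
 =-2x_t\,\be_{-t}\tp\Sig\be_{-t}(\mu)+\E_t\{\xh_t\,\xh_t(\mu)^2\}.
\]
By \eqref{eq:overlap} and Lemma~\ref{lem:odd}, this differs from $-2x_t\sigma_{\lambda\mu}$ by $o(1)$ in $L^1$. Since $\bb(\mu)\to b_\mu$ and $\E e^{\ii F_{-t}}=\varphi_T+O(T^{-1/2})$, we obtain
\[
 \sqrt T\,\E(g_t\xh_te^{\ii F})=-\ii x_t(\mathbf\Xi\bm\theta)_\lambda\,\varphi_T+o(1).
\]
Substitute this in \eqref{eq:deriv} and use $\sum_tx_t^2=T$:
\[
 \nabla\varphi_T(\bm\theta)=-\mathbf\Xi\bm\theta\,\varphi_T(\bm\theta)+o(1).
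\]
The function $\exp(\bm\theta\tp\mathbf\Xi\bm\theta/2)\varphi_T(\bm\theta)$ equals one at the origin, and its gradient tends to zero uniformly on balls. It therefore tends to one. L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Return to the alpha statistic}
\begin{proof}[Proof of Theorems~\ref{thm:null} and~\ref{thm:alt}]
Lemma~\ref{lem:kernel} gives $\Delta_\lambda>0$ and the stated properties of $\Gam$. The null limit is the case $\al=\bm0$ of Theorem~\ref{thm:alt}, which we now prove.

\emph{An exact identity.} Put $\bm a=\al/\sqrt{d_T}$, $\bm k=\bV\tp\bR\bm a$ and $\Lam=\bP\tp\bG\bP=\I-\bV\tp\bR\bV\succ0$. By \eqref{eq:ols} and the Woodbury formula,
\[
 \bQ=\bR+\bR\bV\Lam^{-1}\bV\tp\bR,\qquad \bQ\bV=\bR\bV\Lam^{-1},\qquad \bV\tp\bQ\bV=\Lam^{-1}-\I.
\]
Expanding $W_T=(\bm a+\bV\bm e_1)\tp\bQ(\bm a+\bV\bm e_1)$ yields
\begin{equation}\label{eq:exact}
 1+W_T=\bm a\tp\bR\bm a+(\bm e_1+\bm k)\tp\Lam^{-1}(\bm e_1+\bm k).
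\end{equation}

\emph{The noise.} For a unit vector $\bm e$, the form $\bm e\tp\Lam\bm e$ is the loss $L$ for the response $\sqrt T\,\bP\bm e$. By \eqref{eq:small} and polarization, $\Lam=\bb\I+O_p(T^{-1/2})$. Hence
\[
 \Lam^{-1}=\bb^{-1}\I-\bb^{-2}(\Lam-\bb\I)+O_p(T^{-1}).
\]
Moreover, $\sqrt T(\Lambda_{11}-\bb)$ is the variable $U(\lambda)$ for the response $\sqrt T\,\bP\bm e_1$.

\emph{The signal.} Assumption~\ref{ass:alt} with $s=1$ gives $\|\bm a\|=O_p(T^{-1/4})$. The $i$th coordinate of $\bm k$ is $\bm a\tp\be$ for the response $\sqrt T\,\bP\bm e_i$. Condition on $\al$ and apply \eqref{eq:small} and \eqref{eq:equiv}, which are uniform in the direction of $\bm a$. This gives $\|\bm k\|=O_p(T^{-3/4})$ and
\[
 \sqrt T\,\bm a\tp\bR\bm a=\frac{\sqrt T}{d_T}\al\tp(\lambda\I+b_\lambda\Sig)^{-1}\al+o_p(1)\pto\calH(\lambda).
\]

\emph{The standardization.} The matrix $\bQ-\bR$ has rank at most $p+1$ and norm at most $1/\lambda$. Since $\tr\bG=T-N+\lambda\tr\bR$, it follows that $|\widehat b_T-T^{-1}\tr\bG|\le(p+1)/T$. Lemma~\ref{lem:diag} with $\bm x=\bm1$ now gives
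\[
 \widehat b_T=\bb+O_p(T^{-1}),\qquad 1+\widehat\xi_T=\bb^{-1}+O_p(T^{-1}).
\]
The function $\widehat b_T(\lambda)=1-T^{-1}\tr\{\bS(\bS+\lambda\I)^{-1}\}$ is concave and converges in probability to $b_\lambda$ at every $\lambda>0$. Thus $\widehat b_T'(\lambda)\pto b_\lambda'$ and $\widehat\Delta_T(\lambda)\pto\Delta_\lambda$.

Inserting these estimates in \eqref{eq:exact} gives
\[
 Z_T(\lambda)=\frac{\calH(\lambda)-b_\lambda^{-2}U(\lambda)}{\Delta_\lambda^{1/2}}+o_p(1).
\]
Proposition~\ref{prop:clt} finishes the proof, because $\Xi_{\lambda\mu}/(b_\lambda b_\mu)^2=K(\lambda,\mu)$.
\end{proof}

\subsection{Estimating the scale of the grid}
\begin{proof}[Proof of Corollary~\ref{cor:scale}]
By \eqref{eq:ols}, $N\widehat s_T=T^{-1}\sum_t\|\ep_t\|^2-\tr(\bV\tp\bV)+\|\ahat\|^2$. The first term has mean $\tr\Sig$ and, by \eqref{eq:mom}, bounded variance. The other two are $O_p(1)$, because $\E\tr(\bV\tp\bV)=(p+1)T^{-1}\tr\Sig\le C$ and $\|\al\|=o_p(1)$. Hence $\widehat s_T=\bar\tau+o_p(T^{-1/2})$.

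On a compact interval of positive ridges, $|W_T'|\le C\|\ahat\|^2$ and $|\widehat b_T'|+|\widehat b_T''|\le C$. Moving from $a_j\bar\tau$ to $a_j\widehat s_T$ therefore changes $W_T$, $\widehat b_T$ and $\widehat b_T'$ by $o_p(T^{-1/2})$. Since $\widehat b_T$ and $\widehat\Delta_T$ have positive limits, it changes $Z_T$ by $o_p(1)$.
\end{proof}

\section{Proofs for the Cauchy combination}\label{app:size}
\begin{proof}[Proof of Corollary~\ref{cor:C}]
The convergence follows from the continuous mapping theorem. The vector $\bm Y$ has a density, and $\calC(\bm\delta)$ is strictly increasing in $Y_1$. By Fubini's theorem, each level set has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Put $X_j=w_j\psi(Y_j)$, so that $\calC(\bm0)=\sum_jX_j$. Each $\psi(Y_j)$ is standard Cauchy, which settles the case $J=1$. It also gives
\begin{equation}\label{eq:tail}
 \PP(X_j>z)=\PP(X_j<-z)=\frac{w_j}{\pi z}+O(z^{-3})\qquad(z\to\infty).
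\end{equation}
For $J\ge2$, we follow \citet{LiuXie} and \citet{ZZ} in showing that a large sum comes from a single large term. H\"older's inequality replaces their Gaussian quantile estimates.

Set $\vartheta=(1+\kappa)/(2-\kappa)$ and $q=1/(1-\vartheta)$. The restriction on $\kappa$ says that $\vartheta<1/(1+\rho_*)$. For $i\ne j$, let $\Gam_2$ be the covariance matrix of $(Y_i,Y_j)$. The least eigenvalue of $q\Gam_2^{-1}-(q-1)\I$ is $q\{(1+\Gamma_{ij})^{-1}-\vartheta\}>0$. Hence the density of $\mathcal N_2(\bm0,\Gam_2)$ relative to $\mathcal N_2(\bm0,\I)$ has a finite $q$th moment under the latter law. By H\"older's inequality, for Borel sets $A,A'$,
\begin{equation}\label{eq:holder}
 \PP(X_i\in A,\,X_j\in A')\le C\{\PP(X_i\in A)\,\PP(X_j\in A')\}^{\vartheta}.
\end{equation}

Let $z$ be large and $v=z^{1-\kappa}$. Let $B$ be the event that $|X_i|>z/J$ and $|X_j|>v$ for some $i\ne j$. By \eqref{eq:tail} and \eqref{eq:holder}, $\PP(B)\le C(zv)^{-\vartheta}=Cz^{-1-\kappa}$. Outside $B$, if one term exceeds $z/J$, all the others are at most $v$ in absolute value. Consequently, outside $B$,
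\[
 \sum_j\mathbf 1\{X_j>z+Jv\}\le\mathbf 1\{\calC(\bm0)>z\}\le\sum_j\mathbf 1\{X_j>z-Jv\}.
\]
All three expressions lie in $[0,J]$. Taking expectations and using \eqref{eq:tail} gives
\[
 \PP\{\calC(\bm0)>z\}=\frac1{\pi z}+O\{vz^{-2}+\PP(B)\}=\frac1{\pi z}+O(z^{-1-\kappa}).
\]
Take $z=\cot(\pi\eta)$, for which $1/(\pi z)=\eta+O(\eta^3)$, and apply Corollary~\ref{cor:C}.
\end{proof}

\end{document}
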